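\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Pb}{\ensuremath{\mathsf{P}}\xspace}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}\xspace}
\newcommand{\ST}{\ensuremath{\Sigma_2^p}\xspace}
\newcommand{\DB}{\textsc{\$Bribery}\xspace}
\newcommand{\SHB}{\textsc{Shift Bribery}\xspace}
\newcommand{\SDB}{\textsc{Safe \$Bribery}\xspace}
\newcommand{\SSB}{\textsc{Safe Shift Bribery}\xspace}
\newcommand{\SBIS}{\textsc{Shift Bribery Is Safe}\xspace}
\newcommand{\ECI}{\textsc{Exact Cover Interdiction}\xspace}
\newcommand{\no}{\textsc{no}\xspace}
\newcommand{\PP}{\mathcal{P}}
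\newcommand{\lev}{\operatorname{lev}}

\title{When Is Safe Bribery Harder than Bribery?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bribery is safe if it elects the briber's favourite when all bribed voters comply, and elects nobody worse than the original winner when only some of them do. Karia, Mallick and Dey showed that finding a safe bribery within a budget is \NP-hard for many voting rules. We determine the exact complexity in each of these cases, in their model with individual prices and lexicographic tie-breaking. \SDB is \ST-complete for Borda, simplified Bucklin, Copeland and maximin. It is also \ST-complete for $k$-approval and $k$-veto for every fixed $k\ge2$, although ordinary \DB is in \Pb for $k=2$. \SSB is \ST-complete for Copeland and maximin. For Borda it is \ST-complete with arbitrary prices, but only \NP-complete with monotone prices. We also show that testing the safety of a given shift bribery under maximin is fixed-parameter tractable in the number of bribed voters.
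\end{abstract}

\section{Introduction}

Bribery problems ask how cheaply an outside agent can change the outcome of an election by changing votes. In \DB, she pays a voter's price and then rewrites that voter's ballot~\cite{FHH}. In \SHB, she pays to move her favourite candidate upwards in a ballot~\cite{EFS}. Both problems also serve as models of campaigning, where the prices measure effort.

A campaign cannot count on everyone it approaches, and a plan that is half carried out can be worse than no plan. It may take enough support from the current winner to unseat her, yet give the favourite too little to win, so that a disliked third candidate is elected. Karia, Mallick and Dey~\cite{KMD} call a successful bribery \emph{safe} if this cannot happen, however the bribed voters respond. They give polynomial-time algorithms for several rules. For the remaining rules they show that testing a given bribery for safety is \coNP-complete, and that finding a safe bribery is \NP-hard. They conclude that safety often adds little to the computational cost of bribery.

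Their \NP-hardness results are inherited from ordinary bribery, through instances in which the briber ranks the original winner last. Safety is vacuous in such instances, so these results leave its cost undetermined. The natural upper bound is \ST, the second level of the polynomial hierarchy: there must \emph{exist} a bribery such that \emph{every} response is harmless. Hardness of the safety test does not imply that this bound is tight. The briber designs the new ballots herself, and may be able to restrict attention to briberies whose safety is easy to test. We show that she can do so for Borda shift bribery with monotone prices. In every other \NP-hard case of~\cite{KMD}, the problem is \ST-complete.

\subsection{Contribution}

Table~\ref{tab} lists our main results. We use the model of~\cite{KMD}: voters are unweighted and have individual prices, the number of candidates is unbounded, and ties are broken lexicographically.

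\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Problem & Voting rule & Known~\cite{KMD} & This paper\\
\hline
\SDB & $2$-approval & -- & \ST-complete (Thm.~\ref{thm:four})\\
 & $k$-approval, $k\ge3$ & \NP-hard & \ST-complete (Thm.~\ref{thm:four})\\
 & $2$-veto & -- & \ST-complete (Thm.~\ref{thm:veto})\\
 & $k$-veto, $k\ge3$ & \NP-hard & \ST-complete (Thm.~\ref{thm:veto})\\
 & Borda & \NP-hard & \ST-complete (Thm.~\ref{thm:borda})\\
 & Simplified Bucklin & \NP-hard & \ST-complete (Thm.~\ref{thm:four})\\
 & Copeland, maximin & \NP-hard & \ST-complete (Thm.~\ref{thm:four})\\
\hline
\SSB & Copeland, maximin & \NP-hard & \ST-complete (Thm.~\ref{thm:shift})\\
 & Borda, arbitrary prices & \NP-hard & \ST-complete (Thm.~\ref{thm:bordashift})\\
 & Borda, monotone prices & \NP-hard & \NP-complete (Thm.~\ref{thm:np})\\
\hline
\end{tabular}
\caption{The complexity of finding a safe bribery.}
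\label{tab}
\end{table}

Ordinary \DB is in \Pb for $2$-approval and $2$-veto~\cite{FH}, so the reduction of~\cite{KMD} gives no lower bound for these rules. Here safety alone moves the problem from \Pb to \ST-completeness. Together with the algorithms of~\cite{KMD} for plurality and veto, this classifies \SDB for $k$-approval and $k$-veto for every fixed $k$.

All our \ST-hardness results hold with prices in $\{0,1\}$ and budget $0$. Unless the polynomial hierarchy collapses, they therefore exclude approximation within any factor, even with an \NP oracle (Corollary~\ref{cor:approx}). The \NP upper bound for Borda extends, for monotone prices, to all polynomial-time scoring rules whose nonzero score gaps do not decrease down the ballot. A related argument settles the one open entry in the parameterized tables of~\cite{KMD}: for maximin, \SBIS is fixed-parameter tractable in the number of bribed voters (Theorem~\ref{thm:fpt}).

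\subsection{Related Work}

Faliszewski, Hemaspaandra and Hemaspaandra~\cite{FHH} introduce \DB, and Elkind, Faliszewski and Slinko~\cite{EFS} introduce \SHB. Fitzsimmons and Hemaspaandra~\cite{FH} complete the classification of \DB for $k$-approval and $k$-veto. Safety originates in the work of Slinko and White~\cite{SW} on manipulation, whose computational side is studied by Hazon and Elkind~\cite{HE} and Ianovski et al.~\cite{IYEW}. The closest work to ours is~\cite{KMD}, which defines all the safe bribery problems considered here. Our comparisons refer to its arXiv version, and we know of no later improvement of its \NP-hardness bounds.

Higher levels of the polynomial hierarchy arise in voting when winner determination is itself hard~\cite{FHHN}, when a chair competes with manipulators~\cite{FHH2}, and when a defender protects voters from a briber~\cite{Chen}. Our reductions start from an interdiction problem, in which few objects must be deleted to destroy all solutions of an \NP-complete problem. Rutenburg~\cite{Rut} proves \ST-completeness of such a problem for cliques, and Gr\"une and Wulf~\cite{GW1,GW2} develop a general theory. Lemma~\ref{lem:eci} is an application of their method to exact cover.

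\section{Preliminaries}

An election has $m$ candidates and a profile $\PP$ of linear orders over them, one for each voter. We write $[n]=\{1,\dots,n\}$. A set written inside a vote stands for its members in some fixed order.

A scoring rule with integer vector $\alpha_1\ge\dots\ge\alpha_m$ gives $\alpha_j$ points for position $j$, and the highest total wins. Borda has $\alpha_j=m-j$. The $k$-approval rule gives $1$ point for the first $k$ positions, and $k$-veto gives $-1$ for the last $k$; both give $0$ elsewhere. The margin $vs(a,b)$ is the number of voters who rank $a$ above $b$ minus the number who rank $b$ above $a$, and $a$ \emph{defeats} $b$ if it is positive. The maximin score of $a$ is $\min_{b\ne a}vs(a,b)$. The Copeland score of $a$ is the number of candidates she defeats. Our Copeland elections have no pairwise ties, so the results hold for every value assigned to such ties. Under simplified Bucklin, $a$ has a majority in round $\ell$ if more than half of the voters rank her in their first $\ell$ positions, and the candidate with the earliest majority wins.

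Ties for the win are broken by an order $\succ_t$. As in~\cite{KMD}, a reduction may choose this order, since it names the candidates. We say that $a$ \emph{beats} $b$ if $a$ has the better score, or has the same score and $a\succ_t b$.

\subsection{Complexity Classes}

A problem is in \ST if it can be written as $\exists y\,\forall z\,R(x,y,z)$, where $R$ is decidable in polynomial time and $y,z$ have length polynomial in the input $x$. Deciding a sentence $\exists y\,\forall z\,\neg\varphi(y,z)$, for a Boolean formula $\varphi$, is \ST-complete~\cite{Sto}. All our reductions are polynomial-time many-one reductions. A problem is fixed-parameter tractable in a parameter $\beta$ if it can be solved in time $f(\beta)|x|^{O(1)}$ for a computable $f$.

\subsection{Problem Definition}

The following definitions are from~\cite{KMD}. The briber has a preference order $\succ_B$ with top candidate $c$, and $w\neq c$ is the winner of $\PP$. A candidate $a$ is \emph{bad} if $w\succ_B a$, and \emph{good} otherwise.

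A \emph{\$bribery} assigns new votes to some voters and costs the sum of their prices. In a \emph{partial profile}, some set of voters \emph{revert} to their original votes and the others \emph{comply}. A \emph{shift bribery} is a vector $s$ that moves $c$ up by $s_i$ positions in vote $i$, at cost $\sum_i\pi_i(s_i)$, where $\pi_i(0)=0$. Its partial profiles are those given by the vectors $0\le s'\le s$. Prices are nonnegative integers, and shift prices are \emph{monotone} if every $\pi_i$ is nondecreasing. Monotonicity is customary~\cite{EFS}, but the definition in~\cite{KMD} does not require it.

\begin{definition}
A bribery is \emph{successful} if $c$ wins when everyone fully complies. It is \emph{safe} if it is successful and every partial profile has a good winner.
\end{definition}

\begin{definition}
Given $\PP$, $\succ_B$, prices and a budget, \SDB (respectively, \SSB) asks for a safe \$bribery (shift bribery) within the budget. Given $\PP$, $\succ_B$ and $s$, \SBIS asks whether $s$ is safe.
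\end{definition}

\section{Results}

Briberies and partial profiles have polynomial size, which gives the upper bound in all our \ST-completeness results.

\begin{observation}
\SDB and \SSB are in \ST for every voting rule whose winner can be computed in polynomial time.
\end{observation}

\subsection{Algorithmic Results}

Let $\delta_j=\alpha_j-\alpha_{j+1}$. This is what a candidate in position $j$ loses when $c$ passes her. A scoring rule has \emph{nondecreasing nonzero gaps} if $\delta_i\le\delta_j$ whenever $i<j$ and $\delta_j>0$. Borda and its truncations have this property.

Let $e_i$ be the $i$th unit vector. Call a successful shift vector $s$ \emph{minimal} if $s-e_i$ is unsuccessful whenever $s_i>0$. Increasing a shift never lowers the score of $c$ or raises another score. Hence no successful vector lies strictly below a minimal one. Although \SBIS is \coNP-complete for Borda~\cite{KMD}, it is easy for minimal vectors.

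For a candidate $x\ne c$, define $s^x\le s$ as follows. In each vote in which $s$ makes $x$ lose points, stop $c$ directly below $x$. In all other votes, keep the shift $s_i$.

\begin{lemma}\label{lem:min}
Under a scoring rule with nondecreasing nonzero gaps, a minimal successful vector $s$ is safe if and only if the winner is good at $s^x$ for every bad $x$, and at $s-e_i$ for every $i$ with $s_i>0$.
\end{lemma}

\begin{proof}
The condition is clearly necessary. Conversely, let a bad candidate $x$ win at $s'\le s$, and let $s''$ be the coordinatewise minimum of $s'$ and $s^x$. Consider a vote that changes when we go from $s'$ to $s''$. In it, $x$ regains $\delta_j>0$ points, where $j$ is her original position. Every other candidate who regains points was originally above $x$, and so regains at most $\delta_j$. Candidate $c$ gains nothing. Therefore $x$ also wins at $s''$.

The score of $x$ is constant on the vectors between $s''$ and $s^x$, and the scores of her rivals other than $c$ are at most their values at $s''$. So the winner at each of these vectors is $x$ or $c$. If $x$ wins at $s^x$, the condition fails. Otherwise $c$ wins at $s^x$, and minimality gives $s^x=s$. Since $s''\ne s$, there is an $i$ with $s''\le s-e_i$. The winner at $s-e_i$ is not $c$, so it is $x$, and again the condition fails.
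\end{proof}

\begin{theorem}\label{thm:np}
With monotone prices, \SSB is in \NP for every polynomial-time computable scoring rule with nondecreasing nonzero gaps. For Borda with monotone prices, it is \NP-complete.
\end{theorem}

\begin{proof}
Below any safe vector lies a minimal successful vector. It is also safe, and by monotonicity it costs no more. We guess this vector, check its cost, success and minimality, and apply Lemma~\ref{lem:min}. For the lower bound, \SHB with monotone prices is \NP-hard for Borda~\cite{EFS}. It is the special case in which $c$ is first in $\succ_t$ and $w$ is last in $\succ_B$, as observed in~\cite{KMD}.
\end{proof}

\subsection{Hardness Results}

All reductions start from the following problem. In this subsection, $n$ is its number of sets.

\begin{definition}[\ECI]
We are given a universe $U$ of $3t$ elements, three-element subsets $S_i=\{u_{i1},u_{i2},u_{i3}\}$ for $i\in[n]$, not necessarily distinct, and an integer $q$. An \emph{exact cover} is a set $J\subseteq[n]$ such that $(S_i)_{i\in J}$ partitions $U$. Is there a set $I\subseteq[n]$ of size $q$ that contains no exact cover?
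\end{definition}

\begin{lemma}\label{lem:eci}
\ECI is \ST-hard, even if $2\le t<q<n$ and every element lies in more than $n-q$ sets.
\end{lemma}

\begin{proof}
Take a sentence $\exists y\,\forall z\,\neg\varphi(y,z)$ with $y=(y_1,\dots,y_p)$ and $p\ge1$. Add variables $y'_1,\dots,y'_p$, let $Y=\{y_i,y'_i:i\in[p]\}$, and put
\[
\psi=\bigvee_i(y_i\wedge y'_i)\ \vee\ \Bigl(\varphi(y,z)\wedge\bigwedge_i(y_i\vee y'_i)\Bigr).
\]
Say that $D\subseteq Y$ \emph{blocks} $\psi$ if $\psi$ is unsatisfiable once all variables in $D$ are false. A blocking set of size at most $p$ must contain exactly one variable from each pair $\{y_i,y'_i\}$. When such a set is false, $\psi$ forces the other variables in $Y$ to be true. This fixes a value of $y$, and every value arises in this way. So the sentence is true if and only if some set of size at most $p$ blocks $\psi$.

Using auxiliary variables, convert $\psi$ to a CNF formula whose satisfying assignments project onto those of $\psi$. Let it have $\nu\ge2$ variables and $\kappa\ge2$ nonempty clauses, indexed modulo $\kappa$. We apply the classical reduction to three-dimensional matching~\cite{GJ}. For each variable $v$ and clause $j$, create elements $a_{v,j},b_{v,j},(v,j),(\neg v,j)$ and triples
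\[
T_{v,j}=\{a_{v,j},b_{v,j},(\neg v,j)\},\qquad F_{v,j}=\{b_{v,j},a_{v,j+1},(v,j)\}.
\]
For each clause $j$, add a pair of new elements that forms a triple with $(\lambda,j)$ for each literal $\lambda$ of that clause. Add $\kappa(\nu-1)$ further pairs, each forming a triple with every element of the form $(\lambda,j)$. For each $v$, an exact cover uses either all $T_{v,j}$ (read as ``$v$ is true'') or all $F_{v,j}$. Such a choice extends to an exact cover precisely when it satisfies every clause.

Keep one copy of $T_{v,0}$ for each $v\in Y$, take $p+1$ copies of every other triple, and set $q=n-p$. Deleting $p$ sets destroys all exact covers if and only if the variables $v\in Y$ with $T_{v,0}$ deleted block $\psi$. Every element lies in a triple with $p+1$ copies. Hence also $n\ge(p+1)t+2p$, which gives $q>t$.
\end{proof}

Fix an instance as in Lemma~\ref{lem:eci}. We use two facts throughout.
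\begin{itemize}
\item[(Y)] If $I$ is a solution, then its sets cover $U$. No $t$ or fewer of them cover $U$, and no $t$ of them are pairwise disjoint.
\item[(N)] In a \no instance, for every $H\subseteq[n]$ with $|H|\le q$ there is an exact cover $J$ with $|H\setminus J|\le q-t$. To see this, extend $H$ to size $q$ and take an exact cover inside it.
\end{itemize}
In each reduction, the part marked $\Longrightarrow$ turns a solution into a safe bribery. The part marked $\Longleftarrow$ shows that a \no instance admits no safe bribery.

The budget is always $0$. There are $F$ \emph{free} voters, of price $0$ unless stated otherwise, and some \emph{fixed} voters, for whom any change costs $1$. We specify the bad candidates and check that the original winner $w$ is neither bad nor $c$. The order $\succ_B$ then lists $c$ first and $w$ last among the good candidates. Fixed voters are supplied by the next lemma. Part (a) is the standard device of~\cite{BRR}, and part (b) is McGarvey's construction~\cite{McG}.

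\begin{lemma}\label{lem:fixed}
Each of the following can be arranged in polynomial time, for numbers given in unary.
\begin{itemize}
\item[(a)] Under $k$-approval, $k$-veto or Borda, let $d$ be a candidate, and let integers $K\ge0$ and $\beta(a)$ for $a\ne d$ be given. For some $\Lambda$, the fixed voters give $\Lambda+\beta(a)$ points to each $a\ne d$, and at most $\Lambda-K$ points to $d$.
\item[(b)] The margins of $\PP$ take prescribed values, provided these are all even or all odd.
\item[(c)] Under Copeland, let some contests among $\kappa$ main candidates be declared \emph{open}, each with a rule ``$a$ defeats $b$ if and only if at least $j$ free voters rank $a$ above $b$''. Add $\Lambda=2\kappa+1$ dummies at the bottom of the free votes. Then the open contests follow their rules, free voters cannot change the other, \emph{closed}, contests, and every dummy scores less than $\Lambda$. Each main candidate wins a prescribed number of closed contests, provided this number lies between $\kappa$ and $\Lambda$.
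\end{itemize}
\end{lemma}

\begin{proof}
(a) The $m$ rotations of a vote give everyone the same score. Choose the vote with $d$ directly above $a$, and swap the two in one rotation where their positions differ by one point. This transfers a point from $d$ to $a$. Do so $K'+\beta(a)$ times for each $a$, where $K'=K+\max_a|\beta(a)|$.

(b) Fix the parity with at most one vote. Two votes $a\succ b\succ X$ and $X'\succ a\succ b$, where $X'$ is the reverse of $X$, raise $vs(a,b)$ by $2$ and affect no other pair.

(c) Use (b) with odd margins, of absolute value above $2F$ in the closed contests. Orient the closed contests among main candidates arbitrarily, and let the dummies form a regular tournament. Let each main candidate defeat as many dummies as she needs. A dummy then scores at most $2\kappa$.
\end{proof}

\paragraph{A common construction for four rules.}
The main difficulty for \SDB is that the briber chooses the new votes. We restrict her choice by introducing bad candidates whose only purpose is to make unwanted votes unsafe.

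Form a graph whose vertex set $V$ consists of $U$ and new vertices $a_{i1},a_{i2},a_{i3},b_{i1},b_{i2}$ for $i\in[n]$. Its edges are $e_{ij}=\{u_{ij},a_{ij}\}$ for $j\le3$ and $f_{ij}=\{a_{ij},b_{ij}\}$ for $j\le2$. Introduce \emph{counters} $g_0$ and $g_{ij}$, for $i\in[n]$ and $j\le2$, with the disjoint edge lists
\[
L(g_0)=\{e_{i1}:i\in[n]\},\qquad L(g_{ij})=\{f_{ij},e_{i,j+1}\}.
\]
If a matching meets every $L(g_{ij})$ and contains $e_{i1}$, then it also contains $e_{i2}$ and $e_{i3}$. So the sets $S_i$ with $e_{i1}$ in such a matching are pairwise disjoint. Conversely, an exact cover $J$ gives the matching $M_J=\{e_{ij}:i\in J\}\cup\{f_{ij}:i\notin J\}$, which meets every $L(g_{ij})$.

Vertices and counters are good candidates, called \emph{guards}. The bad candidates are $x_0$ and a candidate $x_{g,e}$ for each counter $g$ and each two-element set $e\subseteq V$ with $e\notin L(g)$. Guards and bad candidates form the \emph{core}, which does not contain $c$. Each free voter originally \emph{supports} two core candidates, in a sense that will depend on the rule:
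\begin{itemize}
\item Each edge has one voter, who supports its endpoints. We identify the voter with the edge.
\item Candidate $x_0$ has $t+1$ \emph{escorts} supporting $\{x_0,g_0\}$, and two supporting $\{x_0,g_{ij}\}$ for each $g_{ij}$.
\item Candidate $x_{g,e}$ has two escorts supporting $\{x_{g,e},g\}$, and one supporting $\{x_{g,e},v\}$ for each $v\in V\setminus e$.
\end{itemize}
Define quotas $\theta(v)=0$ for $v\in V$, $\theta(g_0)=q$ and $\theta(g_{ij})=2$. The quota of a bad candidate is her number of escorts minus one. All quotas lie between $0$ and $F-1$. In any profile, the \emph{level} $\lev(a)$ of a core candidate is the number of free voters supporting her minus $\theta(a)$.

A \emph{realization} for a voting rule supplies further good candidates, fixed voters and $\succ_t$. It says which core candidates an arbitrary vote supports. For each set $A$ of at most two core candidates, it provides a \emph{standard} vote supporting exactly $A$, and the original free votes are standard. We require the following for all choices of the free votes.
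\begin{itemize}
\item[(R1)] If $c$ wins, then every guard has level at most $0$.
\item[(R2)] If some bad candidate has level at least $1$ and every guard has level at most $1$, then the winner is bad.
\item[(R3)] If all free votes are standard, each supports at most one candidate, and all levels are at most $0$, then $c$ wins.
\item[(R4)] If all free votes are standard and a bad candidate $x$ wins, then no guard has level above $\lev(x)$.
\end{itemize}

\begin{lemma}\label{lem:real}
\SDB is \ST-hard for every rule that has a polynomial-time computable realization.
\end{lemma}

\begin{proof}
In $\PP$, the elements of $U$ have level at least $2$ and the bad candidates have level $1$. By (R1) and (R4), $w$ is neither $c$ nor bad.

$\Longrightarrow$: Let $I$ be a solution. Put $H(g_0)=\{e_{i1}:i\in I\}$ and $H(g_{ij})=L(g_{ij})$. Using standard votes, ask the voters in $H(g)$ to support $g$ alone, and ask all other free voters to support nobody. This is successful by (R3).

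Suppose that a bad candidate $x$ wins a partial profile. Let $M$ be the set of reverting edges, and let $r$ escorts of $x$ comply. Let $\mu(a)$ be the number of escorts that originally support $\{x,a\}$. For each vertex $v$ and counter $g$,
\[
\lev(x)=1-r,\qquad \lev(v)\ge\mu(v)-r+\deg_M(v),\qquad \lev(g)\ge\mu(g)-r-|M\cap H(g)|.
\]
So (R4) gives $\deg_M(v)\le1-\mu(v)$ and $|M\cap H(g)|\ge\mu(g)-1$. If $x=x_{g,e}$, then $M$ contains an edge of $L(g)$ with both endpoints in $e$, contrary to $e\notin L(g)$. If $x=x_0$, then $M$ is a matching that meets every $L(g_{ij})$ and contains $t$ edges of $H(g_0)$. This contradicts (Y).

$\Longleftarrow$: Suppose that a \no instance has a safe bribery. By (R1), after the bribery no free voter supports a vertex, and each counter $g$ is supported by a set $H(g)$ of at most $\theta(g)$ free voters. We claim that each $h\in H(g)$ is an edge of $L(g)$ or an escort of $x_0$. Otherwise there are two cases.

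If $h$ is an escort of some $x_{g,e}$, revert the escorts of that candidate. If not, then $h$ does not originally support $g$, and the vertices she originally supports lie in some pair $e\notin L(g)$. Here we use that no vertex is adjacent to all others. Revert $h$ and the escorts of $x_{g,e}$. In both cases $\lev(x_{g,e})\ge1$, each vertex has at most one supporter, and each counter other than $g$ gains at most one. Counter $g$ has at most $(\theta(g)-1)+2$ supporters. By (R2) the winner is bad, which proves the claim.

Apply (N) to $\{i:e_{i1}\in H(g_0)\}$, and revert $M_J$ and the escorts of $x_0$. Then $\lev(x_0)\ge1$, and each vertex has at most one supporter. By the claim, $g_0$ has at most $(t+1)+(q-t)$ supporters and each $g_{ij}$ has at most $2+1$. By (R2) the winner is bad, a contradiction.
\end{proof}

\begin{theorem}\label{thm:four}
\SDB is \ST-complete for $k$-approval for every fixed $k\ge2$, and for maximin, Copeland and simplified Bucklin.
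\end{theorem}

\begin{proof}
We give a realization for each rule. For the first three, $\succ_t$ lists $c$, then the bad candidates, then everyone else.

\emph{$k$-approval.} A vote supports the core candidates in its first $k$ positions. The standard vote for $A$ begins with $A$, then $c$, then $k$ dummies. By Lemma~\ref{lem:fixed}(a), let each core candidate $a$ score $\Lambda+\lev(a)$, and let the dummies always score less than $\Lambda$. Let $c$ score $\Lambda$ minus the number of free voters who do not approve her. Conditions (R1), (R2) and (R4) are immediate. Condition (R3) holds because $k\ge2$, so a standard vote with $|A|\le1$ approves $c$.

\emph{Maximin.} A vote supports the core candidates above $c$. Add a candidate $d$, and let the standard vote begin with $A\succ c\succ d$. Put $K=6F$. In $\PP$, prescribe margin $0$ between core candidates, and for each core candidate $a$ prescribe
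\[
vs(a,c)=-K+2\lev(a),\qquad vs(a,d)=2K,\qquad vs(c,d)=-K.
\]
The first equation remains true when free votes change, and every margin changes by at most $2F$. Hence $a$ always scores $-K+2\lev(a)$, and $d$ scores less than $-K$. Candidate $c$ scores at most $-K$, with equality for standard votes. Conditions (R1)--(R4) follow.

\emph{Copeland.} Again a vote supports the core candidates above $c$. Add a candidate $z$, and let the standard vote begin with $A\succ c\succ z$. Apply Lemma~\ref{lem:fixed}(c) with the following open contests:
\begin{itemize}
\item $z$ defeats $c$ if and only if some free voter ranks $z$ above $c$;
\item a guard $a$ defeats $z$ if and only if more than $\theta(a)$ free voters rank $a$ above $z$;
\item a guard defeats $c$ if and only if her level is at least $2$;
\item a bad candidate defeats $c$ if and only if her level is at least $1$.
\end{itemize}
Each core candidate wins $\Lambda$ closed contests. Candidate $z$ wins $\kappa$ of them, so she always scores less than $\Lambda$. Candidate $c$ scores $\Lambda$ minus the number of open contests she loses.

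If $c$ wins, then she and all guards score exactly $\Lambda$. So every free voter ranks $c$ above $z$, and no guard defeats $z$. This gives (R1). Under the hypothesis of (R2), some bad candidate scores $\Lambda+1$ and no guard scores more, so the winner is bad. If the votes are standard and all levels are at most $0$, then $c$ and all core candidates score $\Lambda$, and $c$ wins. This gives (R3). It also shows that a bad candidate who wins with standard votes must score $\Lambda+1$, since some core candidate has positive level and thus scores more than $\Lambda$. Her level is then at least $1$. A guard of level at least $2$ would score $\Lambda+2$, so (R4) holds.

\emph{Simplified Bucklin.} Let $K$ be the size of the core plus one, and put $\ell=K+1$ and $Z=K(F+1)$. A vote supports the core candidates in its first $\ell$ positions. The standard vote lists $A$ and then dummies up to position $\ell+1$. The order $\succ_t$ lists the guards, the bad candidates, $c$, and the dummies.

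There are $Z-F-1$ fixed votes whose first $K$ positions hold the core and $c$. There are $Z$ more, each with at most one non-dummy in its first $\ell+1$ positions. Among these, a guard $a$ appears $F-1-\theta(a)$ times in position $\ell$ and once in position $\ell+1$. A bad candidate $x$ appears $F-\theta(x)$ times in position $\ell$, and $c$ appears $F+1$ times in position $\ell+1$. Pairwise distinct dummies fill all remaining places among the first $\ell+1$ positions of the fixed votes.

There are $2Z-1$ voters, so a majority is $Z$ votes. Nobody has a majority before round $\ell$, no dummy has one by round $\ell+1$, and $c$ first has one in round $\ell+1$. In round $\ell$, a guard has a majority exactly when her level is at least $2$, and a bad candidate exactly when her level is at least $1$. In round $\ell+1$, every core candidate of level at least $1$ has a majority. For standard votes, no other core candidate does. Conditions (R1)--(R4) follow.
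\end{proof}

The $k$-veto rule needs a different construction. Under $k$-approval, the candidates who gain when a voter reverts are determined by the input. Under $k$-veto, they are chosen by the briber. We use the tie-breaking order to dictate most of her choices.

\begin{theorem}\label{thm:veto}
For $k$-veto, \SDB is \ST-complete for every fixed $k\ge2$.
\end{theorem}

\begin{proof}
There are two dummies. Every other candidate $a$ has a quota $\theta(a)$, and now $\lev(a)$ is $\theta(a)$ minus the number of free voters who veto $a$. By Lemma~\ref{lem:fixed}(a), let $a$ score $\Lambda+\lev(a)$, and let the dummies always score less than $\Lambda$. We set $\theta(c)=0$, so a successful bribery leaves all levels at most $0$. There are $k-2$ good candidates of quota $F$ whom every free voter originally vetoes. A successful bribery must keep all these vetoes. We ignore these candidates, so each free voter has two vetoes.

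The main good candidates are a candidate $y$ and a sequence of \emph{links} $h_1,\dots,h_L$. The sequence consists, in order, of
\begin{itemize}
\item links $h_1,\dots,h_{t+1}$;
\item for each $i\in[n]$, links $p_{i1},p_{i2},p_{i3}$ followed by one separating link;
\item the elements of $U$;
\item one more link $h_\ell$, which ends the \emph{front} $h_1,\dots,h_\ell$;
\item $R$ further links, which form the \emph{tail}; we choose $R$ below.
\end{itemize}
Let $h_{L+1}$ denote a dummy. For each $j\in[L]$ there is a group $G_j$ of free voters. It contains $\phi_j$ \emph{basic} voters, who originally veto $h_{j+1}$ and $y$. Here $\phi_0=\phi_t=0$, and $\phi_j=1$ for $j\ge\ell$. For all other $j$, we set $\phi_j=\phi_{j-1}+2$ if $h_j\in U$ and $\phi_j=\phi_{j-1}+1$ otherwise. Some groups also contain \emph{optional} voters. Group $G_t$ has $n$ of them, called \emph{set voters}, and the $i$th originally vetoes $h_{t+1}$ and $p_{i1}$. If $h_j=p_{ia}$, then $G_j$ has one optional voter, who originally vetoes $h_{j+1}$ and $u_{ia}$.

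Put $\theta(h_j)=|G_j|$, except that $\theta(h_t)=q$ and $\theta(h_{t-1})=|G_{t-1}|+n-q$. Let $Z=\sum_{j\le\ell}\theta(h_j)$ and $R=25Z$. Let $\theta(y)$ be the number of basic voters plus one, so $\theta(y)\le Z+R$. Add $\theta(y)$ free \emph{spare} voters, who originally veto the dummies.

The bad candidates are $x^*$, of quota $2$, and for each $j\in[L]$ a set $X_j$ of $\theta(h_j)$ \emph{fillers}, each of quota $1$. A filler is a front filler if $j\le\ell$. The order $\succ_t$ begins with
\[
c,\ h_1,\ X_1,\ h_2,\ X_2,\ \dots,\ h_L,\ X_L,\ y,\ x^*.
\]
In $\PP$, link $h_t$ has level $q-t+1\ge2$. She beats $c$ and all bad candidates, so $w$ is as required.

$\Longrightarrow$: Let $I$ be a solution. Ask each voter in $G_j$ to veto $h_j$, except that the set voters outside $I$ are asked to veto $h_{t-1}$. The voters asked to veto $h_j$ use their second vetoes on distinct members of $X_j$. Spare voters are asked to veto $y$ and $x^*$. This is successful, and $c$ has level $0$ in every partial profile.

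A filler in $X_j$ can win only at level $1$, which requires her vetoer to revert. Let $i\le j$ be least such that some reverting voter was asked to veto $h_i$. Each voter originally vetoes only links later than the one she is asked to veto. So $\lev(h_i)\ge1$, and $h_i$ beats the filler.

Suppose that $x^*$ wins. The difference $\lev(y)-\lev(x^*)$ equals $\theta(y)-2$ minus the number of reverting basic voters. It must be negative, so all basic voters revert. Hence, for $j<\ell$,
\begin{equation}\label{eq:link}
\lev(h_j)=\phi_j-\phi_{j-1}+A_j-B_j,
\end{equation}
where $A_j$ counts the reverting optional voters who were asked to veto $h_j$, and $B_j$ counts those who originally veto $h_j$. All these levels are at most $1$. At $h_{t-1}$, this says that the set $J$ of reverting set voters lies in $I$. At $h_t$, it says that $|J|\le t$. At $p_{i1},p_{i2},p_{i3}$ in turn, it says that the optional voters of these three groups revert only if $i\in J$. At $u\in U$, it says that some reverting optional voter vetoes $u$. So the sets indexed by $J$ cover $U$, contrary to (Y).

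$\Longleftarrow$: Suppose that a \no instance has a safe bribery. For each $a\in\{y,h_1,\dots,h_L\}$, choose $\theta(a)$ free voters who veto $a$ after the bribery, and give each an \emph{$a$-token}. A token is \emph{live} if its holder does not originally veto $a$. When a set $N$ reverts,
\begin{equation}\label{eq:token}
\begin{split}
\lev(a)\le{}&\#\{\text{live $a$-tokens held in }N\}\\
&-\#\{\text{voters in $N$ who originally veto $a$ and hold no $a$-token}\}.
\end{split}
\end{equation}
No other good candidate ever scores more than $\Lambda$. For bad $x$, let $N_x$ be the set of free voters who veto $x$ after the bribery, and say that their tokens are \emph{attached} to $x$. A voter has only two vetoes, so each token is attached to at most one bad candidate. Whenever $N\supseteq N_x$ reverts, $x$ has level $\theta(x)$, and some good candidate must beat her. In particular, every filler has a live token attached.

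Call the $R$ voters who originally veto a tail link \emph{tail voters}. They all originally veto $y$. Let $\rho$ be the number of them who hold no $y$-token. Then at most $\theta(y)-(R-\rho)\le\rho+Z$ of the $y$-tokens are live.

\emph{Step 1: $\rho>3Z$.} Suppose not. Then at most $5Z$ live tokens belong to $y$ or to front links. Of the $R+Z$ fillers, at least $R-4Z$ therefore have only tail tokens among their attached live tokens. Call such a filler \emph{plain} if exactly one live token is attached to her. There are only $R$ tail tokens, so at least $2(R-4Z)-R=R-8Z$ fillers are plain.

Let $x$ be plain, with live token belonging to the tail link $h$. The tail voter $v$ who originally vetoes $h$ holds no $h$-token, because the only one is live. Reverting $N_x\cup\{v\}$ gives $\lev(h)\le0$ by~\eqref{eq:token}. So $v$ must hold a live token, or nobody good would beat $x$. Thus at least $R-8Z$ tail voters hold live tokens. At most $(R+5Z)-(R-8Z)=13Z$ live tokens are not attached to plain fillers. Hence at least $R-21Z=4Z$ tail voters veto a tail link and a filler after the bribery. They hold no $y$-token, contrary to $\rho\le3Z$.

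\emph{Step 2: for $j\le\ell$, all $h_j$-tokens are live, and they are attached bijectively to $X_j$.} Call a bad candidate \emph{heavy} if at least $\rho-Z$ live $y$-tokens are attached to her. By Step 1, $2(\rho-Z)>\rho+Z$, so at most one candidate is heavy. Let $N_0$ be the set of tail voters with neither a $y$-token nor a front token. Then $|N_0|\ge\rho-Z$.

Let $x$ be a front filler or $x^*$, and suppose that $x$ is not heavy. Revert $N_x\cup N_0$ and at most one more voter. By~\eqref{eq:token}, $y$ has level at most $0$ and each tail link has level at most $1$. So $x$ must be beaten by a front link.

Apply this with no additional voter. If $x=x^*$, then two live front tokens must be attached to her. If $x\in X_j$, then either two live front tokens or one live $h_i$-token with $i\le j$ must be attached to her. There are $Z$ front tokens and $Z$ front fillers. If $x^*$ were not heavy, we would need at least $(Z-1)+2$ front tokens. So $x^*$ is heavy and no filler is. Each front filler in $X_j$ thus has exactly one front token attached, which is live and has index at most $j$. As $|X_j|=\theta(h_j)$, Step 2 follows by induction on $j$. In particular, no voter holds two front tokens, and no voter in $N_{x^*}$ holds any.

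\emph{Step 3: for $j<\ell$, every $v\in G_j$ holds an $h_i$-token with $i\le j$.} Take $x\in X_{j+1}$ and revert $N_x\cup N_0\cup\{v\}$. Voter $v$ originally vetoes $h_{j+1}$, and holds no $h_{j+1}$-token because these are all live. So $\lev(h_{j+1})\le0$. Later front links have level at most $1$ and do not beat $x$. Hence some $h_i$ with $i\le j$ has positive level, and only $v$ can hold the token responsible.

\emph{Step 4: a bad candidate can win.} Compare quotas with group sizes in increasing order of $j$. By Step 3, for $j<\ell$ with $j\notin\{t-1,t\}$, the $h_j$-tokens are held exactly by $G_j$. The $h_t$-tokens are held by $q$ set voters, and the $h_{t-1}$-tokens by $G_{t-1}$ and the other set voters. The $q$ holders of $h_t$-tokens contain an exact cover $J$.

Revert $N_{x^*}$ and all basic voters. For each $i\in J$, also revert set voter $i$ and the optional voters of the groups of $p_{i1},p_{i2},p_{i3}$. By~\eqref{eq:token}, link $h_t$ has level at most $t-(t-1)=1$. Each $p_{ia}$ with $i\in J$ has level at most $1+1-1$, and each element of $U$ has level at most $2-1$. Every other $h_j$ with $j<\ell$ has level at most $\phi_j-\phi_{j-1}=1$. The remaining links have quota $1$, and $\lev(y)\le1$ because all basic voters veto $y$. So $x^*$, at level $2$, beats every good candidate. This is a contradiction.
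\end{proof}

For Borda, success alone can be made to determine the new votes, up to one binary choice for each voter.

\begin{theorem}\label{thm:borda}
For Borda, \SDB is \ST-complete, even with a single bad candidate.
\end{theorem}

\begin{proof}
Let $U=\{u_1,\dots,u_{3t}\}$, and let $D$ be a set of $n+t$ further candidates. The candidates are those in the order
\[
\sigma:\quad c\succ d\succ D\succ g'\succ g\succ x\succ d_1\succ u_1\succ\dots\succ d_{3t}\succ u_{3t}.
\]
Only $x$ is bad, and $\succ_t$ begins with $c,x$. Let $\sigma'$ be $\sigma$ with $g'$ and $g$ swapped. The free voters are $0,1,\dots,n$. For $i\in[n]$, the original vote of $i$ is $\sigma$ with each $u_j\in S_i$ swapped with $d_j$. In the original vote of $0$, candidate $g$ is $n+t$ positions higher than in $\sigma$, candidate $x$ is $n$ positions higher, and each $u\in U$ is $n-1$ positions higher. These positions are distinct and lie below the first two. The other candidates fill the remaining positions in the order $\sigma$, so none of them moves up.

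Define $\lev(a)$ as the number of points that $a$ gets from the free voters, minus what she gets when $q$ of them cast $\sigma'$ and the rest cast $\sigma$. By Lemma~\ref{lem:fixed}(a), let each $a\ne d$ score $\Lambda+\lev(a)$, and let $d$ always score less than $c$.

We claim that a bribery is successful if and only if a set $H$ of exactly $q$ free voters cast $\sigma'$ and the others cast $\sigma$. Sufficiency is clear. Conversely, $\lev(c)\le0$ always holds, so success requires $\lev(a)\le0$ for all $a\ne d$. Let $W$ be a suffix of $\sigma$ that omits $d$ and does not separate $g'$ from $g$. The levels in $W$ sum to at least $0$, with equality only if every free voter ranks $W$ last. So equality holds, and all these levels are $0$. Each free vote therefore agrees with $\sigma$, up to the order within $\{g',g\}$ and within $\{c,d\}$. Success now forces $\lev(c)=0$, so $c$ is always first. Finally, $\lev(g)=0$ gives $|H|=q$.

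Take a successful bribery and let $N$ revert. If $0\notin N$, then $c$ and $x$ have level $0$, and $x$ does not win. If $0\in N$, then
\[
\lev(x)=n,\qquad \lev(u)=n-1+|\{i\in N\setminus\{0\}:u\in S_i\}|,\qquad \lev(g)=n+t-|N\cap H|,
\]
and all other levels are at most $q<n$. Thus $x$ wins if and only if $0\in N$, the sets indexed by $N\setminus\{0\}$ are pairwise disjoint, and $|N\cap H|\ge t$. When everyone reverts, each $u\in U$ has level above $n$, so $w\notin\{c,x\}$.

$\Longrightarrow$: If $I$ is a solution, then $H=I$ gives a safe bribery by (Y).

$\Longleftarrow$: In a \no instance, apply (N) to $H\setminus\{0\}$ and put $N=J\cup\{0\}$. Then $|H\setminus N|\le q-t$, so $|N\cap H|\ge t$ and $x$ wins.
\end{proof}

We turn to shift bribery.

\begin{theorem}\label{thm:shift}
For Copeland and maximin, \SSB is \ST-complete, even with monotone prices and a single bad candidate.
\end{theorem}

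\begin{proof}
The \emph{targets} are the elements of $U$ and two candidates $x,z$. Only $x$ is bad. For each $i\in[n]$ there is a free vote beginning with
\[
z\succ S_i\succ x\succ c.
\]
Set demands $\theta(u)=1$ for $u\in U$, $\theta(x)=t+1$ and $\theta(z)=q$. A target $a$ is \emph{removed} if $c$ passes her in at least $\theta(a)$ votes. We arrange that the winner is the first target in the order $U,x,z$ who is not removed, and is $c$ if all are removed. In particular, $w\in U$.

For Copeland, use Lemma~\ref{lem:fixed}(c) so that $c$ defeats a target exactly when the target is removed. Each target wins $\Lambda$ closed contests, and $c$ scores $\Lambda$ minus the number of targets not removed. Let $\succ_t$ begin with $c,U,x,z$.

For maximin, put $K=2n$ and use Lemma~\ref{lem:fixed}(b). Add three dummies who defeat one another cyclically by $2K$, and defeat everyone else by $K$. Margins between targets are $0$, and initially $vs(a,c)=-K+2(\theta(a)-1)$ for each target $a$. Then $c$ and the targets not removed score $-K$, and everyone else scores less. Let $\succ_t$ begin with $U,x,z,c$.

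$\Longrightarrow$: Shift $c$ to the top in the votes of a solution $I$. This removes all targets. If $x$ won a partial profile, then $c$ would pass every element of $U$ while passing $x$ in at most $t$ votes. To pass an element, $c$ must first pass $x$. So at most $t$ sets from $I$ would cover $U$, contrary to (Y).

$\Longleftarrow$: A successful bribery removes $z$, so it shifts $c$ to the top in at least $q$ votes. In a \no instance, these contain an exact cover $J$. If the voters in $J$ comply fully and no others shift, then all of $U$ is removed and $x$ is not. So $x$ wins.
\end{proof}

The next theorem shows that Theorem~\ref{thm:np} needs monotone prices, unless $\NP=\ST$.

\begin{theorem}\label{thm:bordashift}
For Borda with arbitrary prices, \SSB is \ST-complete, even with a single bad candidate.
\end{theorem}

\begin{proof}
Put $M=2t+3$ and $L=qM$. The candidates are $U$, $c,x,y$, and sets $D,D'$ of $M-3$ and $L-1$ dummies. Only $x$ is bad, and $\succ_t$ begins with $c,x$. For each $i\in[n]$ there is a free vote beginning with
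\[
S_i\succ D\succ y\succ D'\succ c.
\]
In this vote the full shift $L+M$ costs $0$, and every other positive shift costs $1$. Use Lemma~\ref{lem:fixed}(a) to set the scores in $\PP$, relative to that of $x$, as follows: $1$ for each $u\in U$, $q$ for $y$, $-(qL+tM+1)$ for $c$, and negative for the dummies. Thus $w=y$. The score of $x$ never changes. She wins exactly when $c$ passes $y$ at least $q$ times, passes every $u\in U$, and moves by at most $qL+tM$ positions in total.

$\Longrightarrow$: Shift fully in the votes of a solution $I$. This is successful, since its sets cover $U$ and $q(L+M)>qL+tM$. For $x$ to win a partial profile, all $q$ voters must shift by at least $L$. By (Y), at least $t+1$ of them must pass an element, and so shift by at least $L+M-2$. The total is at least $qL+(t+1)(M-2)=qL+tM+1$, which is too large.

$\Longleftarrow$: As $(q-1)(L+M)=qL-M$, a successful bribery of cost $0$ shifts fully in at least $q$ votes. In a \no instance, these contain an exact cover $J$. Let the voters in $J$ comply fully, let $q-t$ other bribed voters shift by $L$, and let the rest not shift. The total is $qL+tM$, and $x$ wins.
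\end{proof}

Zero prices are not essential to these completeness results. We may charge $1$ for each change that was free and $F+1$ for every other change, and use budget $F$. The versions with budget $0$ have the following further consequence.

\begin{corollary}\label{cor:approx}
Consider any problem in Theorems~\ref{thm:four}--\ref{thm:bordashift}, with zero prices allowed. Unless $\ST=\Pb^{\NP}$, no polynomial-time algorithm with an \NP oracle finds, whenever a safe bribery exists, one whose cost is within any finite factor of the minimum.
\end{corollary}

\begin{proof}
If the minimum is $0$, such an algorithm must return a safe bribery of cost $0$. We can check its output with one more oracle query, and thereby decide the instances with budget $0$.
\end{proof}

\section{Parameterized Complexity Results}

Karia, Mallick and Dey~\cite{KMD} show that \SBIS is $\mathsf{co}$-$\mathsf{W[1]}$-hard for Borda and Copeland when parameterized by the number of bribed voters. They leave maximin open. As in Lemma~\ref{lem:min}, the answer comes from enlarging a harmful response until it has a simple form.

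\begin{theorem}\label{thm:fpt}
For maximin, \SBIS can be solved in time $3^\beta$ times a polynomial in the input size, where $\beta$ is the number of bribed voters.
\end{theorem}

\begin{proof}
First check that $s$ is successful. Suppose that a bad candidate $x$ wins at $s'\le s$. Let $a$ be a candidate who minimizes $vs(c,a)$ at $s'$; possibly $a=x$. In each vote, continue to shift $c$ until the shift reaches $s_i$ or $c$ is directly below $x$ or $a$. This changes neither $vs(c,a)$ nor any margin involving $x$. So the score of $x$ is unchanged, and the score of $c$ does not increase. No other score increases either, and hence $x$ still wins.

For a given pair $(x,a)$, each bribed voter now has at most three possible shifts: the full shift, the one stopping below $x$, and the one stopping below $a$. It suffices to compute the winner for the at most $3^\beta$ such vectors below $s$, for each of the at most $m^2$ pairs.
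\end{proof}

\section{Conclusion}

We have replaced each \NP-hardness result for safe bribery in~\cite{KMD} by a completeness result, and have also settled $2$-approval and $2$-veto. Unless $\NP=\ST$, safety makes bribery strictly harder in all these cases except Borda shift bribery with monotone prices.

Three questions remain open here. Our reductions use two different prices, so they do not settle the case in which all voters have the same price. Theorems~\ref{thm:four} and~\ref{thm:veto} use many bad candidates, and we do not know the complexity of $2$-approval and $2$-veto with only one. Finally, is \SDB \ST-complete for every nontrivial polynomial-time pure scoring rule other than plurality and veto?

\end{document}
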